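# Predicting Features of Quantum Systems from Very Shallow Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement protocol for large quantum devices must be economical in circuit depth as well as in repetitions. Huang and Kueng proved that order $B\log(M)/\epsilon^2$ global Clifford measurements predict any $M$ observables with $\mathrm{tr}(O_i^2)\le B$ to accuracy $\epsilon$. We obtain the same guarantee in *constant depth*, with $O(n)$ gates on $n$ qubits, using an arbitrarily small constant fraction of extra qubits and no feed-forward. More generally, we determine the optimal depth up to a constant factor for every number of ancillas, both with all-to-all connectivity and on lattices of every dimension. Below this depth, estimating a single known fidelity can require $e^{\sqrt n}$ copies.

## I. Introduction and Main Results

### A. Motivation

Many questions about an unknown $n$-qubit state $\rho$ concern a list of linear features $\mathrm{tr}(O_1\rho),\dots,\mathrm{tr}(O_M\rho)$. The classical shadows of Huang and Kueng [1] predict all of them from $O(B\log(M)/\epsilon^2)$ copies, where $B=\max_i\mathrm{tr}(O_i^2)$. The measurements do not depend on the features. Huang and Kueng also show that this number of copies is optimal for fixed single-copy measurements, unless $M$ is doubly exponential in $n$.

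The measurements themselves are expensive, since each needs a random Clifford circuit with order $n^2/\log n$ gates. Much later work has reduced this cost [2–6]. The strongest guarantee we know for arbitrary states and observables is due to Cho, Oh and Kim [5]. Their unbiased estimator has variance $O(\mathrm{tr}\,O^2)$. It needs depth $O(\log n)$ on a line, or depth $O(\log\log n)$ with all-to-all connectivity and $\tilde O(n)$ ancillas.

Two results suggest that these depths are final. Approximate unitary designs cannot form any faster, even with ancillas [3]. Without ancillas, shallower circuits need superpolynomially many copies to estimate a fidelity [7].

We show that a few ancillas nevertheless bring the measurement below the depth of designs, and we find the optimal exchange rate between ancillas and depth.

### B. The procedure

A *measurement circuit* acts on the $n$ data qubits and on at most $a$ ancillas initialized to $|0\rangle$. It applies $t$ layers of disjoint one- and two-qubit gates and then measures every qubit in the computational basis. There are no intermediate measurements, resets or feed-forward.

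With *all-to-all connectivity*, any two qubits may interact. *On $\mathbb Z^d$*, the qubits occupy distinct sites chosen by the designer, and only nearest neighbours interact. We write $D=2^n$.

**Data acquisition phase.** The basic measurement applies a random diagonal Clifford circuit and reads out in the Hadamard basis. For this to work, distinct bit strings must receive phases that look independent up to third moments. We construct shallow circuits that achieve this for strings that are far apart in Hamming distance.

The ancillas make all strings far apart, by placing the data in a coset of a code with sparse parity checks. The coset is random, and we learn it only at the final readout. Since all cosets have the same distance, no correction is needed.

On a lattice, we instead use a chain of overlapping phases on $O(\log n)$ qubits each. The ancillas then let consecutive parts of the circuit run simultaneously.

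Each repetition yields a Hermitian matrix $\hat\rho$, the *snapshot*, determined by the circuit and its outcome. A classical shadow of size $N$ is a list of $N$ independent snapshots.

**Prediction phase.** As in [1], divide the shadow into batches, average $\mathrm{tr}(O_i\hat\rho)$ within each batch, and report the median.

### C. Rigorous performance guarantees

With the convention $n/0=\infty$, define

$$
T(n,a)=\begin{cases}\log_2\min\{\log_2 n,\ 1+n/a\}&\text{all-to-all},\\[3pt] (\log_2 n)^{1/d}\,(1+a/n)^{-(d-1)/d}&\text{on }\mathbb Z^d.\end{cases}
$$

**Theorem 1 (informal version).** *Clifford measurement circuits with $a$ ancillas and depth $O(1+T(n,a))$ predict any $M$ linear features to accuracy $\epsilon$ from order $\log(M)\max_i\mathrm{tr}(O_i^2)/\epsilon^2$ copies. With all-to-all connectivity, each circuit has $O(n)$ gates.*

Appendix A gives the precise statement. The circuits depend on neither $M$, $B$ nor $\epsilon$. The estimator is exactly unbiased, and its variance is at most $4\,\mathrm{tr}(O^2)$, compared with $3\,\mathrm{tr}(O^2)$ for global Clifford circuits. Together with Theorem 2 below, this gives the following picture.

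| Connectivity | Depth without ancillas | Ancillas needed for constant depth |
|---|---|---|
| all-to-all | $\Theta(\log\log n)$ | any fixed fraction of $n$; $o(n)$ is too few |
| $\mathbb Z^3$ | $\Theta((\log n)^{1/3})$ | $\Theta(n\sqrt{\log n})$ |
| $\mathbb Z^2$ | $\Theta(\sqrt{\log n})$ | $\Theta(n\log n)$ |
| $\mathbb Z$ | $\Theta(\log n)$ | no number suffices |

The depths in the middle column are those known from unitary designs. The contribution of this paper is the last column and the whole trade-off between the two.

### D. Illustrative example applications

**Direct fidelity estimation.** With $n/100$ ancillas and all-to-all connectivity, $O(1/\epsilon^2)$ runs of constant-depth circuits estimate the fidelity with any pure target. Neither the number of runs nor their depth grows with $n$. The target may be chosen after the experiment.

**Entanglement verification.** Each witness of the form $\alpha I-|\psi\rangle\langle\psi|$ is determined by one fidelity. The same circuits therefore evaluate $M$ such witnesses from $O(\log(M)/\epsilon^2)$ copies.

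**Qubits on a line (non-example).** For $d=1$, the quantity $T(n,a)$ does not depend on $a$. On a line, ancillas improve the depth by at most a constant factor.

### E. Matching information-theoretic lower bounds

One might hope to reduce the depth further by accepting polynomially many extra copies, or by tailoring the circuits to the observable. Neither helps.

**Theorem 2 (informal version).** *There is a pure target state for which estimating the fidelity to accuracy $1/3$ takes $e^{\sqrt n}$ copies, whenever the circuits have $a$ ancillas and depth below a small constant times $T(n,a)$. The same holds for circuits with at most $n/4$ two-qubit gates.*

The bound allows arbitrary gates, arbitrary classical processing, and an adaptive choice of circuit for each copy. It is proved in Appendix B.

## II. Discussion

### A. Related work

**Shallow shadows and designs.** Bertoni et al. [2] studied shadows from low-depth random Clifford circuits. Schuster, Haferkamp and Huang [3] obtained guarantees with a small bias by gluing designs on overlapping blocks, and Cui et al. [4] used overlapping random phases. Cho, Oh and Kim [5] proved the unbiased Hilbert–Schmidt guarantee. Du, Cheng and Ma [6] constructed depth-optimal designs without ancillas. Our Lemma 4 is an analogue of the theorem of [5] for diagonal circuits. We claim no improvement in depth at $a=0$.

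**Constant-depth measurements.** Zhang et al. [8] estimate stabilizer-state fidelities in constant depth, using ancillas, intermediate measurements and feedback. Gate teleportation [9] makes any Clifford measurement constant-depth, with a number of ancillas proportional to the gate count. Applied to the standard circuits for [5], it uses order $n\log n/\log\log n$ ancillas. Because $\Omega(n)$ gates are necessary, teleporting every gate cannot reach an arbitrarily small fraction of $n$. We use teleportation only on lattices.

**Phase measurements and codes.** Shadows from diagonal circuits were developed in [10], and Lemma 1 is a version of those results. Third moments of such circuits were studied in [11]. Our encoder is Spielman's recursion [12], stopped early. Following a code by local random maps is an idea from linear-size hashing [13]. Borrowing qubits in an unknown state as workspace goes back to [14].

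**Lower bounds.** Du et al. [7] proved the ancilla-free depth threshold, including known targets and adaptivity across copies. Our hard instance, a superposition of random product states compared with their mixture, comes from Gupta, He and O'Donnell [15]. We add a rank argument that accounts for ancillas. Its comparison of volume with boundary resembles the bounds on local codes in [16].

**Joint measurements.** Measuring many copies together can lower the number of samples [17]. This requires quantum memory and lies outside our model.

### B. Summary

The guarantee of [1] is attainable at depth $\Theta(1+T(n,a))$, and no smaller order of depth permits even polynomial sample complexity. With all-to-all connectivity, a vanishing fraction of ancillas already lowers the order of the depth. On $\mathbb Z^d$, depth $t$ and qubit overhead $\nu=1+a/n$ trade according to $t^d\nu^{d-1}\asymp\log n$ until $t$ is constant.

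### C. Outlook

**Practical implementation.** Our depth constants are very large. The sparse matrices and graphs are fixed once by the probabilistic method, and the lattice layout is a long box. Small explicit constructions would be valuable.

**Noise.** We assume ideal gates. How the trade-off changes with noisy ancillas is open.

## Appendix A: Proof of Theorem 1

Bit strings are vectors over $\mathbb F_2$, and $|x|$ is the Hamming weight. We write $A_{xy}=\langle x|A|y\rangle$ and $\|A\|_2^2=\mathrm{tr}(A^\dagger A)$. On lattices, implied constants may depend on $d$. We seek snapshots satisfying

$$
\mathbb E\,\hat\rho=\rho,\qquad \mathbb E\big[\mathrm{tr}(O\hat\rho)^2\big]\le4\|O\|_2^2\qquad\text{for all states }\rho\text{ and Hermitian }O.\tag{1}
$$

### 1. Phase measurements

A *phase* is a function $\phi:\mathbb F_2^\ell\to U(1)$, which we identify with a diagonal unitary. For a random phase and triples of strings $\mathbf x=(x_0,x_1,x_2)$ and $\mathbf y=(y_0,y_1,y_2)$, put

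$$
\mu(\mathbf x,\mathbf y)=\mathbb E\prod_{i=0}^2\phi(x_i)\overline{\phi(y_i)}.
$$

The phase *resolves distance $w$* if, whenever $\mu(\mathbf x,\mathbf y)\ne0$, some permutation $\pi$ satisfies $|y_i+x_{\pi(i)}|<w$ for all $i$.

A *phase design* is a random phase that resolves distance 1. Its moment $\mu$ is the indicator that $\mathbf y$ is a rearrangement of $\mathbf x$. Setting $x_2=y_2$ gives the same statement for pairs. Multiplying a phase design by a fixed phase gives another phase design.

A *phase measurement* applies $\phi$, applies a Hadamard gate to every qubit, and measures. Outcome $b$ corresponds to

$$
\langle\chi|=2^{-\ell/2}\sum_x(-1)^{b\cdot x}\phi(x)\langle x|.
$$

Let $X_A=2^\ell\langle\chi|A|\chi\rangle$. Outcome $b$ has probability $2^{-\ell}X_\rho$. Hence, whenever $\mu$ is supported on $\sum_i x_i=\sum_i y_i$,

$$
\mathbb E X_A^2=\sum_{\mathbf x,\mathbf y}\rho_{x_0y_0}A_{x_1y_1}A_{x_2y_2}\,\mu(\mathbf x,\mathbf y).\tag{2}
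$$

The analogous formula with pairs gives $\mathbb EX_A$.

Suppose that $x_1\ne y_1$ and $x_2\ne y_2$. Then only three rearrangements are possible:

$$
E_0:\ \mathbf y=(x_0,x_2,x_1),\qquad E_1:\ \mathbf y=(x_1,x_2,x_0),\qquad E_2:\ \mathbf y=(x_2,x_0,x_1).
$$

The events $E_1$ and $E_2$ exclude each other, since together they make all six strings equal. For a phase design, therefore,

$$
\mu=\mathbf 1_{E_0}+\mathbf 1_{E_1}+\mathbf 1_{E_2}-\mathbf 1_{E_0\cap E_1}-\mathbf 1_{E_0\cap E_2}.\tag{3}
$$

**Lemma 1** (cf. [10]). *Let $\phi$ be a phase design on $n$ qubits. With probability $3/4$, perform its phase measurement and set $\hat\rho=\frac43(D|\chi\rangle\langle\chi|-I)$. Otherwise measure in the computational basis and set $\hat\rho=4|b\rangle\langle b|$. Then (1) holds.*

*Proof.* Let $A$ be the off-diagonal part of $O$. The first branch returns $\frac43X_A$. The pair moments give $\mathbb EX_A=\mathrm{tr}(\rho A)$. Equations (2) and (3) give

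$$
\mathbb EX_A^2=\mathrm{tr}(A^2)+2\,\mathrm{tr}(\rho A^2)-2\sum_x\rho_{xx}(A^2)_{xx}\le3\|A\|_2^2.
$$

The overall mean is $\mathrm{tr}(\rho A)+\sum_b\rho_{bb}O_{bb}=\mathrm{tr}(\rho O)$. The second moment is at most $4\|A\|_2^2+4\sum_bO_{bb}^2=4\|O\|_2^2$. ∎

### 2. Shallow phases for distant strings

We begin with two standard expansion facts (cf. [12]).

**Fact 1.** *Let $\gamma_0=2^{-15}$ and $1\le r\le\ell$. There is a matrix $H\in\mathbb F_2^{r\times\ell}$ such that*

$$
|Hz|\ge2|z|\qquad\text{whenever }|z|\le\gamma_0r^{3/2}\ell^{-1/2}.
$$

*Its rows have weight $O(\ell/r)$ and fall into eight classes, each consisting of rows with disjoint supports.*

*Proof.* If $r<8$, take $H=0$. Otherwise choose eight independent random balanced partitions of the coordinates into $g=\lfloor r/8\rfloor$ parts. Use their parts as rows, and pad with zero rows.

Fix $z$ of weight $w\ge1$ in the stated range. Reveal its $8w$ assignments to parts one at a time. Each hits a previously hit part with conditional probability at most $w(2\ell/g)/(\ell-w)\le64w/r$. If this happens at most $3w$ times, then at least $2w$ rows are hit exactly once, and $|Hz|\ge2w$. The probability that some vector of weight $w$ fails is thus at most

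$$
\binom\ell w2^{8w}(64w/r)^{3w}\le(e2^{26}\ell w^2/r^3)^w\le(e/16)^w.
$$

These bounds sum to less than one. ∎

**Fact 2.** *For fixed $\beta\in(0,1)$ and every $\ell$, there is a graph on $\ell$ vertices, of degree $O_\beta(1)$, with an edge between any two disjoint sets of size at least $\beta\ell$.*

*Proof.* Join each vertex to its images under $\Delta$ independent random permutations, and discard loops. The failure probability is at most $3^\ell(1-\beta)^{\beta\ell\Delta}$. This is below one for $\Delta>\beta^{-2}\ln3$. ∎

The *graph phase* of a graph $G$ is

$$
\phi_G(x)=\mathrm i^{\sum_vr_vx(v)}(-1)^{\sum_{\{u,v\}\in G}r_{uv}x(u)x(v)},
$$

with independent uniform $r_v\in\mathbb Z_4$ and $r_{uv}\in\mathbb Z_2$. It is a circuit of phase and controlled-$Z$ gates, of constant depth when $G$ has bounded degree.

Given $\mathbf x,\mathbf y$, the *type* of a coordinate $v$ is the pair $(\xi,\zeta)$ with $\xi_i=x_i(v)$ and $\zeta_i=y_i(v)$. There are 64 types. A permutation $\pi$ *fits* a type if $\zeta_i=\xi_{\pi(i)}$ for all $i$. Two types, possibly equal, are *compatible* if some permutation fits both.

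**Fact 3.**

(a) *If all pairs in a set of types are compatible, then one permutation fits the whole set.*

(b) *If $\mu(\mathbf x,\mathbf y)\ne0$ for $\phi_G$, then equal or adjacent coordinates have compatible types.*

*Proof.* Consider a type with $|\xi|=|\zeta|$. If this weight is 0 or 3, every permutation fits. Otherwise $\pi$ fits exactly when it sends the minority position of $\zeta$ to that of $\xi$. Pairwise compatible requirements of this kind form a partial injection, which extends to a permutation. This proves (a).

For (b), averaging over $r_v$ forces $|\xi|\equiv|\zeta|\pmod4$, so the weights are equal. Averaging over $r_{uv}$ forces $\xi\cdot\xi'\equiv\zeta\cdot\zeta'\pmod2$ for adjacent types. Only weights 1 and 2 need attention. For the weight pairs $(1,1)$, $(1,2)$ and $(2,2)$, the inner products are $1,0,2$ when the minority positions coincide and $0,1,1$ when they differ. So the minority positions of $\xi,\xi'$ coincide exactly when those of $\zeta,\zeta'$ do. This is compatibility. ∎

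In particular, the complete graph gives a phase design.

**Lemma 2.** *For integers $1\le w\le\ell$, there is a random phase on $\ell$ qubits that resolves distance $w$. It has an ancilla-free all-to-all Clifford circuit with $O(\ell)$ gates and depth $O(\log(2\ell/w))$.*

*Proof.* For $\ell<68$, use the complete graph. Otherwise put $w_0=\lceil w/(64\cdot68)\rceil$ and $\gamma=\gamma_0/3$.

*Step 1: amplify distances.* For each power of two $L\ge2$, Fact 1 gives a matrix $H_L\in\mathbb F_2^{L/2\times L}$ with bounded row and column weights, such that $|H_Lz|\ge2|z|$ for $|z|\le\gamma L$.

Define a CNOT circuit $C_L$ on $4L$ wires recursively. If $\gamma L\le w_0$, it is the identity. Otherwise divide the wires into registers $x,y,z$ of lengths $L,2L,L$, and proceed as follows:

1. Add $H_Lx$ to the first $L/2$ wires of $y$.
2. Apply $C_{L/2}$ to $y$.
3. Add $H_{2L}y$ to $z$.

Each level has constant depth, by edge colouring. There are $O(L)$ gates in total and $O(\log(2+L/w_0))$ levels. We claim that

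$$
|x|\ge w_0\quad\Longrightarrow\quad|C_L(x,0)|\ge\gamma L.\tag{4}
$$

This is clear if $|x|\ge\gamma L$, which covers the base case. Otherwise $|H_Lx|\ge w_0$, so induction gives $|y|\ge\gamma L/2$ after the second operation. Then either $|y|\ge\gamma L$, or $|z|\ge2|y|\ge\gamma L$.

*Step 2: apply a sparse phase.* By Fact 2, choose a bounded-degree graph $G$ on $4L$ vertices that joins any two disjoint sets of size at least $\gamma L/64$. Set $f(u)=\phi_G(C_Lu)$. This phase is implemented by $C_L^{-1}\phi_GC_L$.

The phase $x\mapsto f(x,0)$ resolves distance $w_0$. Indeed, suppose that its moment is nonzero, and consider the types of the encoded triples. By Fact 3, one permutation $\pi$ fits every type that occurs at least $\gamma L/64$ times. The remaining types occupy fewer than $\gamma L$ coordinates. Linearity and (4) then give $|y_i+x_{\pi(i)}|<w_0$ for all $i$.

*Step 3: borrow the workspace.* The formula for $\phi_G$ shows that $f(u+v)=f(u)f(v)(-1)^{\omega(u,v)}$ for a bilinear form $\omega$. Consequently,

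$$
f(u)=\frac{f(u+v)\,f(u+v')\,f(v+v')}{f(u+v+v')\,f(v)\,f(v')}\qquad\text{for all }u,v,v'.
$$

Take $u=(x,0)$, and let $v,v'$ be the contents of two further registers of $4L$ qubits. To apply one factor, form its argument in one of these registers by transversal CNOTs, apply $f^{\pm1}$, and undo the CNOTs. All six factors use the same $f$. The resulting unitary applies $f(x,0)$ and acts as the identity on the $8L$ borrowed qubits, so their state is irrelevant.

*Step 4: cover all coordinates.* Split the $\ell$ qubits into 68 nearly equal groups. The union of two groups has $\ell'\le\ell/17$ qubits. Choose a power of two $L\in[\ell',2\ell')$, and regard strings on the union as padded with zeros to length $L$. Since $8L\le\ell-\ell'$, the other groups can lend the workspace.

For each pair of groups in turn, apply an independent phase from Steps 2 and 3. The size and depth are as claimed.

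Suppose that the total moment is nonzero. By independence, so is the moment of each pair of groups. Call a type *heavy* if it occurs at least $w_0$ times within some group. Given two heavy types, possibly equal, choose a pair of groups in which each occurs that often. The permutation that Step 2 provides for this pair fits both types, since otherwise some string would have $w_0$ mismatches.

By Fact 3(a), one permutation fits all heavy types. The other types occupy at most $64\cdot68\,(w_0-1)<w$ coordinates. ∎

### 3. Trading ancillas for depth with all-to-all connectivity

**Lemma 3.** *For $16\le a\le n$, guarantee (1) can be attained with $a$ ancillas, $O(n)$ Clifford gates and depth $O(\log(2n/a))$.*

*Proof.* Apply Fact 1 with $r=\lfloor a/2\rfloor$ and $\ell=n+r$. Keep a maximal independent set of rows, say $r'$ of them. Choose $r'$ columns that form an invertible matrix $J$, and $n$ of the other columns to form a matrix $H'$. Every nonzero solution of $H'x+Jy=0$ has weight at least

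$$
w=\lceil\gamma_0r^{3/2}\ell^{-1/2}\rceil.
$$

Use two ancilla registers of $r'$ qubits each, and run the following circuit.

1. Apply Hadamard gates to the first ancilla register, whose content we call $y$.
2. Add $\sigma=H'x+Jy$ to the second ancilla register.
3. Apply to $(x,y)$ the phase $\phi$ of Lemma 2 that resolves distance $w$.
4. Apply Hadamard gates to $(x,y)$ and measure everything, obtaining $(b,b',\sigma)$.

In the second operation, treat the eight classes of rows in turn. Compute each parity in place with a binary tree of CNOTs, copy it, and undo the tree. This takes $O(n)$ gates and depth $O(\log(2n/a))$. The third operation has the same cost, because $\ell/w=O((n/a)^{3/2})$.

Put $y_\sigma(x)=J^{-1}(\sigma+H'x)$. The amplitude from input $|x\rangle$ to outcome $(b,b',\sigma)$ is

$$
2^{-r'}D^{-1/2}(-1)^{b\cdot x}\phi'(x),\qquad\text{where }\ \phi'(x)=(-1)^{b'\cdot y_\sigma(x)}\phi(x,y_\sigma(x)).
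$$

Thus $(b',\sigma)$ is uniform for every $\rho$ and every $\phi$. Conditioned on $(b',\sigma)$, the circuit performs the phase measurement of $\phi'$.

For fixed $\sigma$, distinct words $(x,y_\sigma(x))$ are at distance at least $w$. Since $\phi$ resolves distance $w$, the phase $\phi'$ is an exact phase design for every $(b',\sigma)$. Use this circuit as the first branch of Lemma 1. ∎

Here $|\chi\rangle$ is a stabilizer state, so stabilizer fidelities can be predicted in polynomial time, as in [1].

### 4. Chains of short phases

Let $k_0=\lceil2\log_2n\rceil+10$ and $q=2^{k_0}$. Divide the data into blocks $1,\dots,m$ of dimensions $q_j\ge q$. The *chain protocol* uses independent randomness in each of the following operations.

1. Ignore block $j$ with probability $3/q_j$. Let $S$ be the set of retained blocks, $p_S$ its probability, and $D_S=\prod_{j\in S}q_j$.
2. Apply $V=\bigotimes_{j\in S}V_j$. With probability $1/(q_j+1)$, the unitary $V_j$ is the identity. Otherwise it is a phase design followed by Hadamard gates.
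3. For each $j\in S$, apply a phase design to the blocks $e_j=\{j,j+1\}\cap S$.
4. Apply Hadamard gates to the retained blocks and measure.

The last two operations form a phase measurement on $S$, with outcome vector $|\chi\rangle$. Let $\Delta_j$ be the dephasing map in the basis $\{V_j^\dagger|z\rangle\}$. Set

$$
\Pi=\bigotimes_{j\in S}(\mathrm{id}-\Delta_j),\qquad c_S=\prod_{j\in S}\Big(1+\frac1{q_j}\Big),\qquad\hat\rho=\frac{c_SD_S}{p_S}\,\Pi\big(V^\dagger|\chi\rangle\langle\chi|V\big)\otimes\frac{I_{S^c}}{D_{S^c}}.
$$

**Lemma 4.** *The chain protocol satisfies (1).*

*Proof.* By the pair moments, dephasing in the basis of a phase-design measurement averages to $X\mapsto(X+\mathrm{tr}(X)I-\mathrm{diag}\,X)/q_j$. Mixing in the computational basis gives

$$
\mathbb E\,\Delta_j(X)=\frac{X+\mathrm{tr}(X)I}{q_j+1}.\tag{5}
$$

Write $O=\sum_SO_S\otimes I_{S^c}$, where $O_S$ has zero partial trace over each block in $S$. The terms are orthogonal, so

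$$
\|O\|_2^2=\sum_SD_{S^c}\|O_S\|_2^2.\tag{6}
$$

Fix $S$ and $V$. Put $A=V\Pi(O_S)V^\dagger$ and $\rho'=V\rho_SV^\dagger$, where $\rho_S$ is the reduced state. The map $\Pi$ is an orthogonal projection, and it annihilates operators that act as the identity on some block. Hence

$$
\mathrm{tr}(O\hat\rho)=\frac{c_S}{p_S}X_A,\qquad\|A\|_2\le\|O_S\|_2.
$$

Moreover, $A_{xy}=0$ whenever $x$ and $y$ agree on some block.

*First moment.* On each $e_j$, the pair moment and the condition $x_1\ne y_1$ force $x_0=y_1$ and $x_1=y_0$. Thus $\mathbb E[X_A\mid S,V]=\mathrm{tr}(\rho'A)$. By (5), $\mathbb E_V\Pi(O_S)=O_S/c_S$. The overall mean is therefore $\sum_S\mathrm{tr}(\rho_SO_S)=\mathrm{tr}(\rho O)$.

*Second moment.* Use (2) with $\rho'$, and insert (3) for every $e_j$. Each resulting term is labelled by sets

$$
\lambda_j\in\{\{0\},\{1\},\{2\},\{0,1\},\{0,2\}\},\qquad j\in S.
$$

On block $j$, it imposes the events $E_i$ with $i\in\lambda_{j-1}\cup\lambda_j$. Here $\lambda_{j-1}=\emptyset$ if $j-1\notin S$. Let $W$ be the set of blocks on which at least two events are imposed.

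For $j\notin W$, the label $\lambda_j$ is a singleton. It equals $\lambda_{j-1}$ unless $j$ begins a run of consecutive retained blocks. There are at most $|S^c|+1$ runs. So at most $3^{|S^c|+1}5^{|W|}$ terms have a given $W$.

A term vanishes if it imposes both $E_1$ and $E_2$ on one block. Otherwise every block of $W$ has one of two index patterns:

$$
\begin{aligned}
E_0\cap E_1:&\quad x_0=y_0=x_1=y_2=z,\quad y_1=x_2=u,\\
E_0\cap E_2:&\quad x_0=y_0=y_1=x_2=z,\quad x_1=y_2=u.
\end{aligned}
$$

Fix $z$ and $u$ on all of $W$. This selects the positive operator $\langle z|\rho'|z\rangle$, whose trace we call $p_W(z)$. It also selects a submatrix $A^{z,u}$ of $A$ and its adjoint. As $(z,u)$ varies, these submatrices partition $A$.

Outside $W$, the blocks carrying $E_0$ take a partial trace of $\langle z|\rho'|z\rangle$. The result is positive with trace $p_W(z)$, so its Hilbert–Schmidt norm is at most $p_W(z)$. Every remaining index is shared by two different factors among the three. After grouping indices, the sum is $\mathrm{tr}(Y_0Y_1Y_2)$, where the $Y_i$ are reshapings of the three factors. Its modulus is at most

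$$
\|Y_0\|_2\|Y_1\|_2\|Y_2\|_2\le p_W(z)\|A^{z,u}\|_2^2.
$$

Summing over $z,u$ bounds the term by $\max_zp_W(z)\,\|O_S\|_2^2$. By (5),

$$
\Big(\mathbb E_V\max_zp_W(z)\Big)^2\le\mathbb E_V\sum_zp_W(z)^2=\frac{\sum_{W'\subseteq W}\mathrm{tr}(\rho_{W'}^2)}{\prod_{j\in W}(q_j+1)}\le(2/q)^{|W|}.
$$

Summing over $W$ now gives

$$
\mathbb E[X_A^2\mid S]\le3^{|S^c|+1}\big(1+5\sqrt{2/q}\big)^m\|O_S\|_2^2.
$$

Finally, $3^{|S^c|}/p_S\le D_{S^c}(1-3/q)^{-m}$. With (6), we obtain

$$
\mathbb E\big[\mathrm{tr}(O\hat\rho)^2\big]\le3\left[\frac{(1+1/q)^2(1+5\sqrt{2/q})}{1-3/q}\right]^m\|O\|_2^2\le3e^{8m/\sqrt q}\|O\|_2^2.
$$

Since $\sqrt q\ge32n$, the prefactor is at most $3e^{1/4}<4$. ∎

### 5. Trading ancillas for depth on a lattice

We use the following routing theorem [18]. In a $d$-dimensional box with sides $O(s)$, any permutation can be carried out in $O(s)$ layers of nearest-neighbour swaps.

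The bound persists if part of one additional slice is attached to a face of the box. Indeed, every permutation is a product of two involutions. Their transpositions that involve extra sites can be performed in parallel through the adjacent sites of the box, with a constant number of routings. Consequently, any layer of gates in such a region has depth $O(s)$.

**Lemma 5.** *On $\mathbb Z^d$, for sufficiently large $n$, the chain protocol can be realized with at most $a$ ancillas in depth $O(1+T(n,a))$.*

*Proof. Step 1: one phase design.* In a region of the kind just described, the circuit of Lemma 2 with $w=1$ has depth $O(s)$. To see this, note that it consists of $O(1)$ layers and $O(1)$ copies of $C_L^{\pm1}$, so only $C_L$ needs attention.

Level $j$ of $C_L$ acts on a register of $4L/2^j$ wires, and these registers are nested. The box contains at least half of the region's qubits, hence at least $4L$ sites. Scaling its sides by $2^{-j/d}$ and rounding up gives nested boxes large enough for the registers. One routing places every register in its box. The $O(\log(2s))$ levels then have total depth

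$$
\sum_jO(\lceil s2^{-j/d}\rceil)=O(s).
$$

For $d=1$, take consecutive blocks of between $k_0$ and $2k_0$ qubits. The chain protocol needs three parallel rounds of phase designs: the $V_j$, the odd $e_j$, and the even $e_j$. Its depth is $O(\log n)$, as required. From now on assume $d\ge2$.

*Step 2: the layout.* Put $\nu=1+a/n$ and

$$
h=\max\big\{1,\lfloor\min(\nu/4,\,k_0^{1/(d-1)})\rfloor\big\},\qquad\tau=\big\lceil(k_0/h^{d-1})^{1/d}\big\rceil,\qquad s=h\tau.
$$

Then $\tau=O(1+T(n,a))$ and $k_0\le\tau s^{d-1}\le2^dk_0$.

Arrange the data in a slab whose first side is $\tau$ and whose next $d-2$ sides are $s$. Fill it slice by slice along the last axis. A block consists of $s$ consecutive slices, and the last block absorbs the remainder. By Step 1, the chain protocol on this slab is a Clifford circuit $U$ of depth $O(s)$. If $h=1$, we are done.

*Step 3: teleportation* [9]. If $h>1$, complete the last slice with idle ancillas, and stack $2h-1$ copies of the slab along the first axis. This uses at most $4hn\le n+a$ qubits. The first copy holds the data.

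Write $U=U_h\cdots U_1$, with each factor of depth $O(\tau)$, and run the following circuit.

1. Prepare Bell pairs between corresponding sites of copies $2i$ and $2i+1$, for $i<h$.
2. Apply $U_i$ to copy $2i-1$, simultaneously for all $i\le h$.
3. Measure copies $2i-1$ and $2i$ in the Bell basis, for $i<h$. Measure the last copy in the computational basis.

Transversal gates between adjacent copies have depth $O(\tau)$, by routing along the first axis. The whole circuit therefore has depth $O(\tau)$, and all measurements occur at its end.

By the teleportation identity, the last copy receives the data transformed by $U_hP_{h-1}\cdots P_1U_1$. The $P_i$ are uniformly random Pauli operators specified by the Bell outcomes. Since the $U_i$ are Clifford, this product equals $PU$ up to a phase, for a known Pauli operator $P$. Undoing the bit flips of $P$ classically reproduces the outcome distribution of $U$ exactly. ∎

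### 6. Feature prediction using median of means

**Theorem 3 (detailed restatement of Theorem 1).** *Let $n\ge2$ and $a\ge0$. In each connectivity model, there is a random Clifford measurement circuit with at most $a$ ancillas and depth $O(1+T(n,a))$ whose snapshot satisfies (1). With all-to-all connectivity it has $O(n)$ gates.*

*Let $\epsilon,\delta\in(0,1)$ and $B>0$. For every state $\rho$ and all Hermitian $O_1,\dots,O_M$ with $\mathrm{tr}(O_i^2)\le B$, a shadow of size*

$$
N=\lceil8\ln(M/\delta)\rceil\,\lceil16B/\epsilon^2\rceil
$$

*predicts all $\mathrm{tr}(O_i\rho)$ to accuracy $\epsilon$ with probability at least $1-\delta$.*

*Proof.* For bounded $n$, use Lemma 1 with the complete graph. For larger $n$, Lemma 5 covers lattices.

With all-to-all connectivity and $a\ge n/\log_2n$, apply Lemma 3 with $\min(a,n)$ ancillas. For smaller $a$, use the chain protocol with blocks of between $k_0$ and $2k_0$ qubits. Lemma 2 with $w=1$ implements it in depth $O(\log k_0)=O(\log\log n)$, with $O(n)$ gates in total.

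By (1) and Chebyshev's inequality, the mean of $\lceil16B/\epsilon^2\rceil$ snapshots misses a given feature by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $K$ such means misses it with probability at most $e^{-K/8}$. Take $K=\lceil8\ln(M/\delta)\rceil$ and a union bound over the features. ∎

## Appendix B: Proof of Theorem 2

### 1. Detailed statement and proof idea

Let $c=1/3$ for all-to-all connectivity, and $c=1/(100d)$ on $\mathbb Z^d$.

**Theorem 4 (detailed restatement of Theorem 2).** *For all sufficiently large $n$, there is an $n$-qubit pure state $\psi$ with the following property. Consider a procedure that measures $N$ copies of an unknown state $\rho$ one at a time. Each measurement circuit either has at most $a$ ancillas and depth at most $cT(n,a)$, or has at most $n/4$ two-qubit gates. The circuits may depend on $\psi$, on random choices and on earlier outcomes.*

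*If, for every $\rho$, the procedure estimates $\langle\psi|\rho|\psi\rangle$ to accuracy $1/3$ with probability at least $2/3$, then $N\ge e^{\sqrt n}$.*

**Proof idea.** A circuit below the threshold reveals a little information about each of many disjoint sets of data qubits. Together, these pieces distinguish almost any two product states. The measurement therefore cannot detect coherence between them.

Call a POVM on the data qubits *leaky* if some coarse-graining of it is a tensor product of POVMs $F^{(1)},\dots,F^{(J)}$ on disjoint sets of qubits $Q_1,\dots,Q_J$, such that:

- $J\ge n^{4/5}$, and $|Q_j|\le n^{1/10}$ for all $j$;
- every element of $F^{(j)}$ has rank at most $2^{\kappa_j}$, for an integer $\kappa_j$ with $\kappa_j<|Q_j|$ and $\kappa_j\le\frac1{20}\log_2n$.

### 2. Shallow circuits leak local information

**Lemma 6.** *For large $n$, every circuit allowed in Theorem 4 implements a leaky POVM.*

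*Proof.* Let $U$ be the circuit. Let $\Omega$ be a set of qubits, possibly including ancillas. Suppose that all but $\kappa$ of the outputs in $\Omega$ have their backward light cones inside $\Omega$. The corresponding observables $U^\dagger Z_iU$ act on $\Omega$, and their joint spectral projectors have rank $2^\kappa$ there.

Fixing the ancillas to $|0\rangle$ gives a POVM on the data qubits of $\Omega$, whose elements have rank at most $2^\kappa$. Disjoint sets $\Omega$ give a tensor product of such POVMs. It remains to find many disjoint sets, each containing more than $\kappa$ data qubits.

*Few gates.* At least $n/2$ data qubits meet no two-qubit gate. Each forms a set with $\kappa=0$. This also covers depth zero, so assume $t\ge1$ below.

*All-to-all connectivity.* From $1\le t\le T/3$ we obtain $2^t\le(\log_2n)^{1/3}$ and $a2^t\le n/2$. Thus at least $n/2$ outputs have light cones that contain no ancilla. Each cone meets at most $4^t$ cones, so we can choose $n/(2\cdot4^t)$ disjoint ones. Each is a suitable set $\Omega$, with $\kappa=|\Omega|-1$.

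*The line.* Cut out $\lfloor n/(2t+1)\rfloor$ disjoint intervals, each containing $2t+1$ data qubits. Each has $\kappa\le2t\le\frac1{50}\log_2n$.

*Dimension $d\ge2$.* Put $\nu=1+a/n$, and tile $\mathbb Z^d$ by cubes of side $s=\lceil4dt\nu\rceil$. Call a qubit *peripheral* if it lies within distance $t$ of another cube. Under a random shift of the tiling, each qubit is peripheral with probability at most $2dt/s\le1/(2\nu)$. Fix a shift with at most $n/2$ peripheral qubits.

For each cube, let $\kappa$ be its number of peripheral qubits. Then

$$
\kappa\le\kappa_*:=2dts^{d-1}\le(5d)^dt^d\nu^{d-1}\le\tfrac1{20}\log_2n.
$$

Each cube has $s^d\le\kappa_*^2$ sites. The cubes with no more data qubits than peripheral qubits contain at most $n/2$ data qubits in total. Hence at least $n/(2\kappa_*^2)$ cubes have more than $\kappa$ data qubits.

In every case, the conditions on $J$, $|Q_j|$ and $\kappa_j$ hold for large $n$. ∎

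### 3. Information-theoretic analysis

For a POVM $F$ and unit vectors $u,v$, define the overlap of their outcome distributions by

$$
\mathrm{BC}_F(u,v)=\sum_{E\in F}\sqrt{\langle u|E|u\rangle\langle v|E|v\rangle}.
$$

By Cauchy–Schwarz, this quantity is at least $\sum_E|\langle u|E|v\rangle|$, and coarse-graining cannot decrease it. It is multiplicative for product POVMs on product states.

A *random product state* has each qubit drawn independently and uniformly from the six Pauli eigenstates. For Pauli strings $P,P'$, such a state satisfies

$$
\mathbb E\,\langle u|P|u\rangle\langle u|P'|u\rangle=\delta_{PP'}3^{-|P|},\tag{7}
$$

where $|P|$ counts the non-identity factors.

**Lemma 7.** *Let $F$ be a POVM on more than $\kappa$ qubits whose elements have rank at most $2^\kappa$. For independent random product states $u,v$,*

$$
\mathbb E\,\mathrm{BC}_F(u,v)\le1-\tfrac14\,6^{-(\kappa+1)}.
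$$

*Proof.* Put $g_E=\langle u|E|u\rangle$. Then

$$
1-\mathbb E\,\mathrm{BC}_F(u,v)=\sum_E\mathrm{Var}(\sqrt{g_E}).
$$

By the law of total variance, it suffices to bound the right side after fixing all but $k=\kappa+1$ qubits of $u$. This leaves a POVM on $k$ qubits whose elements still have rank at most $2^{k-1}$.

For a nonzero element $E$ of that POVM, the rank bound gives $2^k\mathrm{tr}(E^2)\ge2(\mathrm{tr}E)^2$. Its Pauli expansion and (7) yield

$$
\mathrm{Var}(g_E)\ge12^{-k}\big(2^k\mathrm{tr}(E^2)-(\mathrm{tr}E)^2\big)\ge12^{-k}(\mathrm{tr}E)^2.
$$

Since $0\le g_E\le\mathrm{tr}E$, we have $\mathrm{Var}(\sqrt{g_E})\ge\mathrm{Var}(g_E)/(4\,\mathrm{tr}E)$. Sum over $E$ and use $\sum_E\mathrm{tr}E=2^k$. ∎

### 4. Detailed construction of the hard instance

*Proof of Theorem 4.* Throughout, $n$ is sufficiently large.

*Step 1: reduce to finitely many functions.* Put $\lambda=n^{-1/5}$, and let $F$ be leaky. By Lemma 7, each $\mathrm{BC}_{F^{(j)}}$ has mean at most $1-\lambda$. Round its values on pairs of product Pauli eigenstates upward to multiples of $\lambda/2$. Let $\Gamma$ be the product of the rounded functions. On such pairs,

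$$
\mathrm{BC}_F\le\Gamma,\qquad\mathbb E\,\Gamma\le(1-\lambda/2)^J\le\exp(-n^{3/5}/2).
$$

The function $\Gamma$ is specified by the sets $Q_j$ and their rounded tables. The number of possible functions is therefore at most

$$
(n+1)^n(2/\lambda+2)^{n\cdot36^{n^{1/10}}}\le e^K,\qquad\text{where }K=\lceil\exp(n^{1/5})\rceil.
$$

This count does not depend on the number of ancillas.

*Step 2: choose the states.* Draw $R=\lfloor\exp(n^{3/5}/10)\rfloor$ independent random product states $u_1,\dots,u_R$. Call a pair $i\ne j$ *bad* for $\Gamma$ if $\Gamma(u_i,u_j)>R^{-2}$. By Markov's inequality, a given pair is bad with probability at most $R^{-3}$.

Disjoint pairs are independent. So the probability that some $\Gamma$ has $K$ disjoint bad pairs is at most $e^KR^{2K}R^{-3K}=o(1)$. Also, $\mathbb E|\langle u_i|u_j\rangle|^2=2^{-n}$. The probability that some $|\langle u_i|u_j\rangle|$ with $i\ne j$ exceeds $R^{-2}$ is thus at most $R^62^{-n}=o(1)$.

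Fix states for which neither event occurs. Define

$$
v=\frac1{\sqrt R}\sum_iu_i,\qquad\psi=\frac v{\|v\|},\qquad\rho_{\rm mix}=\frac1R\sum_i|u_i\rangle\langle u_i|.
$$

The overlap bounds give $|\|v\|^2-1|\le1/R$ and $\langle\psi|\rho_{\rm mix}|\psi\rangle=O(1/R)$.

*Step 3: one copy.* Let $F$ be leaky, with associated function $\Gamma$. The endpoints of a maximal family of disjoint bad pairs form a set of fewer than $2K$ indices that meets every bad pair. Delete these indices from the sums defining $v$ and $\rho_{\rm mix}$, without renormalizing. Call the results $v'$ and $\rho'$. Then

$$
\big\||\psi\rangle\langle\psi|-|v'\rangle\langle v'|\big\|_1+\|\rho_{\rm mix}-\rho'\|_1=O(K/\sqrt R).
$$

No bad pair remains, so

$$
\sum_{E\in F}\big|\langle v'|E|v'\rangle-\mathrm{tr}(E\rho')\big|\le\frac1R\sum_{i\ne j\text{ retained}}\mathrm{BC}_F(u_i,u_j)\le\frac1R.
$$

The outcome distributions of $\psi$ and $\rho_{\rm mix}$ under $F$ are therefore within total variation distance $O(K/\sqrt R)\le e^{-2\sqrt n}$.

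*Step 4: many copies.* Couple the procedure's runs on $\psi$ and on $\rho_{\rm mix}$, using the same random choices. As long as the outcomes agree, both runs choose the same circuit, which is leaky by Lemma 6. By Step 3, the runs can be coupled so that their transcripts differ with probability at most $Ne^{-2\sqrt n}$.

The two fidelities are $1$ and $O(1/R)$. A successful estimator therefore distinguishes the two transcripts with advantage at least $1/3$. Hence $N\ge e^{2\sqrt n}/3\ge e^{\sqrt n}$. ∎
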